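# The Critical Moment of Confederated ADMM: Silent Users, Multiplier Windup and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confederated learning (CFL) trains a model over a decentralized network of edge servers, each of which hears from a random subset of its users in every round. In the CFL-ADMM algorithm of Wang et al., the unselected users keep updating their multipliers with outdated models. The expected error after $K$ rounds is known to be $O(1/K)$. We ask how far this guarantee extends beyond the mean, and we find an exact threshold $q^*$, the root of an explicit scalar equation. When the servers have enough users, the $O(1/K)$ bound holds in $L^q$ for each $q<q^*$, for all strongly convex losses and all server graphs. For each $q>q^*$, the $q$th moment of the error grows exponentially on every nontrivial ridge-regularized problem with Lipschitz losses, including logistic regression. The threshold can be arbitrarily close to one, so the variance can diverge while the mean converges. We also show that a one-line change of the multiplier update gives the $O(1/K)$ bound for all moments up to an order proportional to the number of users per server.

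## I. Introduction

Federated learning trains a model while the data stay on the users' devices. Since one server can coordinate only a limited population, Wang, Fang, Li, Yuan and Ling [1] proposed confederated learning (CFL), in which several servers cooperate over a graph and each serves its own cell of users. Their algorithm, CFL-ADMM, lets each user solve a local problem and upload the result with probability $\alpha$ per round. They prove an $O(1/K)$ bound on the expected error.

An unusual feature of CFL-ADMM is that every user updates its multiplier in every round. A silent user therefore accumulates the residual of an outdated model, much as an integrator winds up in a control loop. The algorithm compensates by scaling the multiplier step by $\alpha$, which is the right amount for a silence of average length. Silences are random, however, and a model is usually trained only once. This raises the question studied here: *what does the windup do to the distribution of the error?*

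Existing analyses do not answer this question. The update pattern of CFL-ADMM appears in the randomized primal-dual method of Gao, Xu and Zhang [2, Theorem 3.7], whose bounds concern expectations. Related randomized splitting methods converge almost surely [3], [4], but this says nothing about moments. The later CFL method of [5] uses gradients in place of ADMM.

Power laws caused by multiplicative noise go back to Kesten [6] and Goldie [7]. They have been found in stochastic gradient descent (SGD) [8], [9] and in decentralized SGD [10], and tail bounds for SGD under interpolation are given in [11]. In [8]–[10], the tail index is characterized for quadratic losses through products of random matrices. For smooth nonquadratic losses, it is enclosed between two generally different numbers. We know of no corresponding result for ADMM.

In this paper, we determine the critical moment of CFL-ADMM for large cells. Let $T$ be the geometric time between two uploads of a user, $\mu$ the strong convexity modulus, and $\sigma_1$ the user penalty. The critical order $q^*>1$ solves

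$$\mathbb E\Big|1-\frac{\alpha\sigma_1}{\sigma_1+\mu}\,T\Big|^{2q^*}=1 .$$

The upper and lower bounds match without any smoothness assumption, and they allow inexact local solvers. The same exponent governs typical runs: in a simple example with $m$ users, some user's model overshoots to $m^{1/(2q^*)+o(1)}$ with probability tending to one. Finally, we analyze a modified update whose moment range grows linearly with the cell size.

The upper bound uses two filtrations. A user whose error is much larger than its server's is analyzed with its next upload time revealed in advance, which produces the exact exponent. The coupling terms are analyzed without this information, and they are small in large cells.

Section II collects known inequalities. Section III describes CFL-ADMM, and Section IV gives the modified update. The results are stated in Section V and proved in Sections VI–VIII. Section IX concludes.

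## II. Preliminaries

### A. Notation and Convex Functions

We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_M^2=y^\top My$, and $\Delta y^k=y^k-y^{k-1}$. For a random variable or vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. If $f$ is $\mu$-strongly convex and $s\in\partial f(x)$, then $f(x')\ge f(x)+\langle s,x'-x\rangle+\frac\mu2\|x'-x\|^2$ for all $x'$.

### B. Probabilistic Inequalities

Let $M_k=\sum_{t\le k}\xi_t$ be a martingale. If it is real and $q\ge1$, then [12], [13]

$$\mathbb E\max_k|M_k|^q\le C_q\,\mathbb E\Big(\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)^{q/2}+C_q\sum_t\mathbb E|\xi_t|^q, \tag{1}$$

and the last sum can be omitted when $q\le2$. If it takes values in a Euclidean space and $p\ge2$, then [14]

$$\|M_K\|_p\le(p-1)\Big\|\Big(\sum_{t\le K}\|\xi_t\|^2\Big)^{1/2}\Big\|_p. \tag{2}$$

For nonnegative random variables $Z_t$ and $q\ge1$, the dual Doob inequality [13] states that

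$$\Big\|\sum_t\mathbb E[Z_t\mid\mathcal F_t]\Big\|_q\le q\Big\|\sum_tZ_t\Big\|_q. \tag{3}$$

For independent Bernoulli$(\alpha)$ variables $a_j$ and real numbers $b_j$, Hoeffding's lemma [15] gives

$$\mathbb E\exp\Big(\sum_j(\alpha-a_j)b_j\Big)\le\exp\Big(\frac18\sum_jb_j^2\Big). \tag{4}$$

We also use the renewal theorem [16]. For an aperiodic law on the positive integers with finite mean, the probability of a renewal at time $s$ tends to the reciprocal of the mean.

## III. Confederated Learning

### A. Problem Formulation

There are $l$ servers on a connected graph. Server $i$ has a cell $S_i$ of users, and the cells are disjoint. Let $N$ be the total number of users and $m=\min_i|S_i|\ge1$. User $j$ holds a proper, lower semicontinuous, $\mu$-strongly convex loss $f_j$ on $\mathbb R^n$, with $\mu>0$ and $f_j(0)<\infty$. The problem is

$$\min_{x,y}\ f(x)=\sum_jf_j(x_j)\quad\text{s.t.}\quad x=H^\top y,\quad Ay=0 .$$

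Here $A$ is the block incidence matrix of the graph, and $H^\top$ copies the model $y_i$ of server $i$ to each user in $S_i$. As in [1], we assume that a saddle point exists:

$$x^*=H^\top y^*,\quad Ay^*=0,\quad-\lambda^*\in\partial f(x^*),\quad H\lambda^*=A^\top\beta^*.$$

We put $v=H^\top y$ and $r=x-v$, so that $v_j$ is the model broadcast to user $j$. Since $v$ is constant on cells,

$$\|v_j\|^2\le\|v\|^2/|S_i|\le\|v\|^2/m\qquad(j\in S_i). \tag{5}$$

### B. The CFL-ADMM Algorithm

Fix $0<\alpha<1$ and $\sigma_1,\sigma_2>0$. All variables start at zero. User $j$ is selected in round $k$ if $a_j^k=1$, where the $a_j^k$ are independent Bernoulli$(\alpha)$ variables. Let $\mathcal F_k$ be generated by the selections up to round $k$.

A silent user keeps $x_j^{k+1}=x_j^k$. A selected user finds $x_j^{k+1}$ such that

$$\tau_j^{k+1}\in\partial f_j(x_j^{k+1})+\lambda_j^k+\sigma_1(x_j^{k+1}-v_j^k),\qquad\|\tau_j^{k+1}\|\le\epsilon_{k+1}. \tag{6}$$

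The local solver may make any $\mathcal F_{k+1}$-measurable choice satisfying (6). The other variables obey

$$H\lambda^{k+1}=A^\top\beta^{k+1}+\sigma_2(D-A^\top A)\Delta y^{k+1},\qquad\beta^{k+1}=\beta^k+\sigma_2Ay^{k+1}, \tag{7}$$

$$\lambda^{k+1}=\lambda^k+\alpha\sigma_1(x^{k+1}-v^{k+1}). \tag{8}$$

The first equation in (7) is the optimality condition of the server subproblem in [1]. The matrix $D$ is diagonal, so (7)–(8) determine $y^{k+1}$ by inverting the diagonal matrix $\alpha\sigma_1HH^\top+\sigma_2D$. We assume only that

$$D\succeq\tfrac34A^\top A. \tag{9}$$

The condition in [1] has the additional term $(\alpha^{-3}-\alpha^{-1})(\sigma_1/\sigma_2)HH^\top$ on the right, so all choices admitted there are covered. The constant $3/4$ is familiar from deterministic linearized methods [17], [18].

Following [1], let $\bar K=1+\alpha(K-1)$ and $\bar x^K=(x^K+\alpha\sum_{k=1}^{K-1}x^k)/\bar K$, and define $\bar y^K$ likewise. The objective error and the squared consensus error are

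$$e_K=|f(\bar x^K)-f(x^*)|,\qquad d_K=\sigma_1\|\bar x^K-H^\top\bar y^K\|^2+\sigma_2\|A\bar y^K\|^2 .$$

The analysis in [1] uses a special server step in the last round. We keep the ordinary step, which does not affect $e_K$. Our bounds involve the deterministic quantity

$$\begin{aligned}B_K={}&\big[f(0)-f(x^*)-\langle\lambda^*,x^*\rangle\big]+\sigma_1\|x^*\|^2+\sigma_1^{-1}\|\lambda^*\|^2\\&+\sigma_2\|y^*\|_D^2+\sigma_2^{-1}\|\beta^*\|^2+\frac N\mu\sum_{k=1}^K\epsilon_k^2 .\end{aligned}$$

### C. Random Scheduling and Multiplier Windup

Let $c=\sigma_1/(\sigma_1+\mu)$, and let $\mathbb P(T=t)=\alpha(1-\alpha)^{t-1}$ for $t\ge1$. Consider a user with loss $\frac\mu2\|x\|^2$ whose server stays at the optimum $0$. When selected, the user computes $x=-c\lambda/\sigma_1$. It then uses this model in $T$ consecutive multiplier updates, which multiply $\lambda$ by $1-\alpha cT$. This motivates the function

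$$\Phi(q)=\mathbb E|1-\alpha cT|^{2q}.$$

It is convex, it tends to infinity with $q$, and $\Phi(1)=1-c\,(2-(2-\alpha)c)<1$. Hence there is a unique $q^*>1$ with $\Phi(q^*)=1$. Moreover, $\Phi<1$ on $[1,q^*)$ and $\Phi>1$ on $(q^*,\infty)$.

## IV. Proposed Modification

To prevent windup, we keep (6) and (7) and replace (8) by

$$\lambda^{k+1}=\lambda^k+\sigma_1(\tilde x^{k+1}-v^{k+1}),\qquad\tilde x_j^{k+1}=\begin{cases}x_j^{k+1},&a_j^{k+1}=1,\\v_j^k,&a_j^{k+1}=0.\end{cases} \tag{10}$$

A silent user is now represented by the last broadcast. The servers invert the diagonal matrix $\sigma_1HH^\top+\sigma_2D$, and the communication per round is unchanged.

Rule (10) freezes $\lambda_j+\sigma_1v_j$ while user $j$ is silent. Freezing this Douglas–Rachford variable is the idea behind the randomized ADMM of Iutzeler et al. [3]. Our contribution here is the moment analysis of its combination with (7).

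## V. Convergence Analysis

The assumptions of Section III are in force throughout.

**Theorem 1 (below the threshold).** *Let $1\le q<q^*$. There are $m_0$ and $C$, depending only on $\alpha$, $\mu/\sigma_1$ and $q$, with the following property. If $m\ge m_0$, then CFL-ADMM satisfies, for all $K\ge1$,*

$$\|e_K\|_q\le\frac{CB_K}{K},\qquad\|d_K\|_q\le\frac{CB_K}{K^2},$$

$$\Big\|\sigma_1\sum_{k=0}^K\big(\|x^k-x^*\|^2+\|v^k-x^*\|^2\big)\Big\|_q\le CB_K .$$

**Theorem 2 (above the threshold).** *Let every $f_j$ be the sum of $\frac\mu2\|\cdot\|^2$ and a convex Lipschitz function, and let the tolerances be bounded. Suppose that some user has $\operatorname{dist}(0,\partial f_j(0))>\epsilon_1$, and let $m'$ be the size of its cell. Then CFL-ADMM satisfies*

$$\liminf_{K\to\infty}\frac1K\log\mathbb E\,e_K^q>0,\qquad\liminf_{K\to\infty}\frac1K\log\mathbb E\|x^K-x^*\|^{2q}>0$$

*in each of the following cases.*

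*(a) $q>q^*$ and $m'\ge m_1$, where $m_1$ depends only on $\alpha$, $\mu/\sigma_1$ and $q$.*

*(b) $m'\ge2$, $q\ge1$ and $\sum_t\mathbb P(T=t)^2|1-\alpha ct|^{2q}>1$. The last condition holds for all large $q$.*

With exact local solutions, the condition on $\partial f_j(0)$ excludes only the case in which the algorithm never moves.

**Theorem 3 (a typical run).** *Fix $\alpha$, $\mu$ and $\sigma_1$. Consider one server with $m$ users, scalar models and exact local solutions. Let $\lfloor m/\log m\rfloor$ users have loss $\frac\mu2(x-1)^2$, let equally many have loss $\frac\mu2(x+1)^2$, and let the rest have loss $\frac\mu2x^2$. Then $x^*=0$, and CFL-ADMM satisfies*

$$\frac1{\log m}\,\log\max_{j,\ k\le\log^2m}|x_j^k|\ \longrightarrow\ \frac1{2q^*}\qquad\text{in probability as }m\to\infty .$$

**Theorem 4 (the modified update).** *Use (10) in place of (8), and let*

$$\bar q=\frac{\alpha^2\mu\,m}{2(\mu+2\sigma_1)}.$$

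*There is a $C$, depending only on $\alpha$ and $\mu/\sigma_1$, such that for all $K\ge1$ and $1\le q\le\max\{1,\bar q\}$,*

$$\|e_K\|_q\le Cq^{3/2}B_K/K,\qquad\|d_K\|_q\le Cq^3B_K/K^2 .$$

### A. Discussions

Theorems 1 and 2 both apply to ridge-regularized logistic regression and support vector machines. With square-summable tolerances, the critical moment of every such nontrivial instance tends to $q^*$ as the cells grow. The convergence is uniform in the data, the dimension, the graph, $\sigma_2$ and $D$. In particular, increasing the servers' proximal term does not remove the heavy tail.

For large cells and $q<q^*$, Markov's inequality gives $e_K\le C\delta^{-1/q}B_K/K$ with probability at least $1-\delta$. For $q>q^*$, no such bound can hold for all $K$ and $\delta$, because it would bound the moments of every order below $q$. By contrast, Theorem 4 with $q=\log(1/\delta)$ gives

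$$e_K\le C\log^{3/2}(1/\delta)\,B_K/K$$

with probability at least $1-\delta$, whenever $e^{-\bar q}\le\delta\le e^{-1}$.

As $\alpha\to0$ and $\mu/\sigma_1\to0$, the variable $\alpha cT$ converges with all its moments to a unit exponential variable $Z$. Since $\mathbb E(1-Z)^2=1$, Jensen's inequality gives $\mathbb E|1-Z|^{2q}>1$ for all $q>1$. Thus $q^*\to1$, and the first moment treated in [1] is the highest moment that is controlled for all parameters.

Moderate parameters already give heavy tails. Take $\alpha=0.3$, a value used in the experiments of [1], and any $\sigma_1\ge4\mu$. The second, third and fourth central moments of $\alpha T$ are $0.7$, $1.19$ and $4.473$, which give $\Phi(2)>1.45$. With large cells, the mean of $e_K$ is therefore $O(1/K)$ while its variance grows exponentially. For the same parameters and $q=6$, the term $t=21$ alone verifies condition (b), so the sixth moment diverges even in a cell of two users.

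We do not compute $m_0$ or $m_1$, and we do not decide the boundary case $q=q^*$. The events used to prove Theorem 2 are rare. Theorem 3 shows that windup also affects ordinary runs, because a large population gives it many chances to occur.

### B. Normalization and Basic Estimates

Dividing the losses, multipliers, tolerances and $\sigma_2$ by $\sigma_1$, we assume from now on that $\sigma_1=1$. The letter $C$ denotes constants depending only on $\alpha$, $\mu$ and $q$.

Except in the proof of Theorem 2, we subtract the saddle point from all iterates. The recursions keep their form, with $f_j$ replaced by

$$\phi_j(x)=f_j(x_j^*+x)-f_j(x_j^*)+\langle\lambda_j^*,x\rangle\ \ge\ \tfrac\mu2\|x\|^2 .$$

We write $\phi(x)=\sum_j\phi_j(x_j)$.

For a user selected in round $k+1$, abbreviate $x=x_j^{k+1}$, $v=v_j^k$, $\lambda=\lambda_j^k$ and $\epsilon=\epsilon_{k+1}$. Put $h=x-v$ and $g=-\lambda-h$. Then $g+\tau_j^{k+1}\in\partial\phi_j(x)$, so strong convexity gives

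$$\langle g,x\rangle\ge\phi_j(x)+\tfrac\mu2\|x\|^2-\epsilon\|x\|. \tag{11}$$

Expanding $\langle g,x\rangle=-\langle\lambda+h,v+h\rangle$ gives

$$\langle\lambda+v,h\rangle=-\langle g,x\rangle-\|h\|^2-\langle\lambda,v\rangle. \tag{12}$$

For the servers, extend $y^k,\beta^k,\lambda^k$ to negative times by their initial values, and define

$$\Psi^k=\frac1{2\sigma_2}\|\beta^k\|^2+\frac{\sigma_2}2\|y^k\|^2_{D-A^\top A/2}\ \ge0 .$$

Let $\tilde\Psi^k$ be the same form evaluated at $(\Delta\beta^k,\Delta y^k)$, so that $\tilde\Psi^0=0$.

**Lemma 1.** *In both the original and the shifted variables, (7) implies, for $k\ge0$,*

$$\langle\lambda^k,v^k\rangle\ge\Psi^k-\Psi^{k-1},\qquad\langle\Delta\lambda^k,\Delta v^k\rangle\ge\tilde\Psi^k-\tilde\Psi^{k-1}, \tag{13}$$

$$\|\lambda^k\|^2+\|v^k\|^2\le\|\lambda^k+v^k\|^2+2\Psi^{k-1}. \tag{14}$$

*Proof.* Since $Ay^0=0$ and $H\lambda^0=A^\top\beta^0$, equation (7) holds at all integer times. Taking the inner product of its first equation, at time $k$, with $y^k$ yields

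$$\langle\lambda^k,v^k\rangle-\Psi^k+\Psi^{k-1}=\frac{\sigma_2}8\|A(y^k+y^{k-1})\|^2+\frac{\sigma_2}2\|\Delta y^k\|^2_{D-\frac34A^\top A}.$$

The right side is nonnegative by (9). The differenced sequences also satisfy (7), which gives the second inequality. Finally, (14) follows from $\langle\lambda^k,v^k\rangle\ge-\Psi^{k-1}$. ∎

## VI. Proof of Theorem 1

Part I derives a pathwise energy inequality. Part II turns it into a moment bound, and Part III passes to the averaged iterates.

Fix $K$ and write $B=B_K$. We may assume $B>0$, since otherwise the iterates stay at the saddle point. For the proof only, append a round $K+1$ in which the selected users solve exactly, $v^{K+1}=v^K$, and (8) is applied.

Fix $\rho\in(q,q^*)$. By continuity, there is $\nu\in(0,\mu)$ such that

$$\mathbb E\Big|1-\frac{\alpha T}{1+\nu}\Big|^{2\rho}\le1. \tag{15}$$

Then choose $\gamma\in(0,1)$ so small that

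$$\mu-\gamma\mu/2-\gamma\ge\nu(1+\gamma)^2,\qquad1+\mu-3\gamma\ge(1+\nu)(1+\gamma). \tag{16}$$

### A. Part I

Let $T_j^k=\min\{t\ge1:a_j^{k+t}=1\}$. This variable has the law of $T$ and is independent of $\mathcal F_k$. Define

$$w_j^k=\lambda_j^k+v_j^k+\alpha(T_j^k-1)r_j^k .$$

The last term anticipates the windup that will occur before the next upload.

Fix a user and the round $k+1$, and drop the index $j$. Write $T=T^{k+1}$, $\xi=\alpha T-1$ and $\chi=\xi^2-(1-\alpha)$. Both $\xi$ and $\chi$ have mean zero. Introduce the intermediate vector

$$w'=\lambda^k+v^k+\alpha T(x^{k+1}-v^k).$$

*1) The server step.* By (8), $w^{k+1}=\lambda^k+x^{k+1}+\xi r^{k+1}$ and $w'=w^{k+1}+\xi\Delta v^{k+1}$. Therefore

$$\tfrac12\|w^{k+1}\|^2\le\tfrac12\|w'\|^2-\xi\langle\lambda^k+x^{k+1},\Delta v^{k+1}\rangle-\xi^2\langle r^{k+1},\Delta v^{k+1}\rangle. \tag{17}$$

*2) The user step.* For a silent user, $T=T^k-1$ and $w'=w^k$. For a selected user, $w^k=\lambda+v$ and $w'=w^k+\alpha Th$. By (12),

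$$\tfrac12\|w'\|^2-\tfrac12\|w^k\|^2=J-\alpha T\langle\lambda,v\rangle, \tag{18}$$

where

$$J=-\alpha T\big(\langle g,x\rangle+\|h\|^2\big)+\tfrac12\alpha^2T^2\|h\|^2 .$$

Call a selected user an *outlier* if $\|v\|+\epsilon\le\gamma\|x\|$, and *regular* otherwise.

For an outlier, $\|h\|\le(1+\gamma)\|x\|$. Hence (11) and (16) give $\langle g,x\rangle\ge\gamma\phi_j(x)+\nu\|h\|^2$, and so

$$J\le-\gamma\alpha T\phi_j(x)+z(\zeta-1),\qquad z=\tfrac12(1+\nu)^2\|h\|^2,\quad\zeta=\Big(1-\frac{\alpha T}{1+\nu}\Big)^2. \tag{19}$$

Inequality (11) also gives $\|g+x\|\ge(1+\mu-\gamma)\|x\|$. Since $w^k=2v-(g+x)$, we obtain $\|w^k\|\ge(1+\mu-3\gamma)\|x\|$. By (16),

$$z\le\tfrac12\|w^k\|^2. \tag{20}$$

For a regular user, (11) gives $\langle g,x\rangle\ge\phi_j(x)-\epsilon^2/(2\mu)$. Since $\alpha^2T^2-2\alpha T=\chi-\alpha$,

$$J\le-\alpha T\phi_j(x)-\tfrac\alpha2\|h\|^2+\tfrac\chi2\|h\|^2+\frac{\alpha T\epsilon^2}{2\mu}. \tag{21}$$

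An outlier has $\|v\|^2\le2\phi_j(x)/\mu$, and every selected user has $\|v\|^2\le2\|h\|^2+4\phi_j(x)/\mu$. Thus the first term in (19) is at most $-\eta(T\phi_j(x)+\|v\|^2)$, and so is the sum of the first two terms in (21). Here $\eta>0$ depends only on $\alpha$, $\mu$ and $\gamma$.

*3) Combining.* We sum (17)–(19) and (21) over users and rounds. In doing so, we write $\xi^2=(1-\alpha)+\chi$ and $-a\alpha T=-\alpha+(\alpha-a)-a\xi$, where $a$ is the selection indicator. By (8) and (13),

$$\sum_{t<k}\langle\lambda^t,v^t\rangle\ge\Psi^{k-1}-\Psi^0,\qquad\sum_{t<k}\langle r^{t+1},\Delta v^{t+1}\rangle\ge0 .$$

Also $r^0=0$ and $\langle\lambda^0,v^0\rangle=0$, so $\frac12\|w^0\|^2+\alpha\Psi^0\le B/2$. For $k\le K+1$, we arrive at

$$\tfrac12\|w^k\|^2+\alpha\Psi^{k-1}+\eta U^k\le\frac B2+\sum_{t<k}\sum_jz_j^t(\zeta_j^t-1)+R^k. \tag{22}$$

Here $z_j^t,\zeta_j^t$ are the quantities in (19) for round $t+1$, with $z_j^t=0$ unless $j$ is an outlier, and

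$$U^k=\sum_{t<k}\sum_ja_j^{t+1}\big(T_j^{t+1}\phi_j(x_j^{t+1})+\|v_j^t\|^2\big).$$

The remainder $R^k$ is the sum, over $t<k$ and all users, of

$$\begin{aligned}&(\alpha-a^{t+1})\langle\lambda^t,v^t\rangle-\xi\big[a^{t+1}\langle\lambda^t,v^t\rangle+\langle\lambda^t+x^{t+1},\Delta v^{t+1}\rangle\big]\\&+\chi\big[\tfrac12\mathbf 1_{\rm regular}\|h\|^2-\langle r^{t+1},\Delta v^{t+1}\rangle\big]+\frac{\alpha T^{t+1}\epsilon_{t+1}^2}{2\mu}.\end{aligned} \tag{23}$$

### B. Part II

We need two lemmas, proved in Appendices A and B. The first is a stochastic Gronwall inequality in the spirit of [19].

**Lemma 2.** *Let $X_k,Y_k,\Gamma_k$ be nonnegative, adapted to a filtration $(\mathcal G_k)$, and have finite moments. Suppose that $Y$ is nondecreasing, $X_0=Y_0>0$, and*

$$X_{k+1}=\Gamma_{k+1}X_k+Y_{k+1}-Y_k,\qquad\mathbb E[\Gamma_{k+1}^\rho\mid\mathcal G_k]\le1 .$$

*Then $\|\max_{t\le k}X_t\|_q\le\frac{q\rho}{\rho-q}\|Y_k\|_q$ for $1\le q<\rho$.*

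**Lemma 3.** *Let $b_j^t$ be a finite array of real random variables, with $b_j^t$ being $\mathcal F_t$-measurable. Let $\psi$ have polynomial growth and $\mathbb E\psi(T)=0$. For $q\ge1$,*

$$\Big\|\max_k\Big|\sum_{t\le k}\sum_jb_j^t\psi(T_j^t)\Big|\Big\|_q\le C_{\alpha,q,\psi}\Big\|\Big(\sum_{t,j}(b_j^t)^2\Big)^{1/2}\Big\|_q .$$

*1) The outliers.* Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all the $T_j^k$. This is a filtration, and $\mathcal F_{k+1}\subset\mathcal G_k$. Given $\mathcal G_k$, each user selected in round $k+1$ has a gap $T_j^{k+1}$ with the law of $T$. Define the $\mathcal G_k$-measurable variables

$$Y_k=B+\max_{t\le k}|R^t|,\qquad X_k=Y_k+\sum_{t<k}\sum_jz_j^t(\zeta_j^t-1).$$

By (22),

$$X_k\ge\tfrac B2+\tfrac12\|w^k\|^2+\alpha\Psi^{k-1}+\eta U^k. \tag{24}$$

Together with (20), this gives $\sum_jz_j^k\le X_k$. Hence

$$\Gamma_{k+1}=1+\sum_j\frac{z_j^k}{X_k}(\zeta_j^k-1)$$

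is a convex combination of $1$ and the outliers' $\zeta_j^k$, with $\mathcal G_k$-measurable weights. Jensen's inequality and (15) give $\mathbb E[\Gamma_{k+1}^\rho\mid\mathcal G_k]\le1$.

Let $\Theta=\|\max_{k\le K+1}X_k\|_q\ge B$. It is finite, because the iterates take finitely many values and geometric variables have all moments. Lemma 2 yields

$$\Theta\le CB+C\Big\|\max_{k\le K+1}|R^k|\Big\|_q. \tag{25}$$

*2) The size of the iterates.* Put

$$\Sigma=\sum_{k=0}^{K+1}\big(\phi(x^k)+\|x^k\|^2+\|v^k\|^2\big),\qquad\Lambda=\max_{k\le K}\|\lambda^k\|^2 .$$

A model computed in round $t+1$ is kept for $T_j^{t+1}$ rounds. Thus

$$\sum_{k\le K+1}\phi(x^k)\le U^{K+1}+\sum_jT_j^0\phi_j(x_j^0).$$

The last sum has $L^q$ norm at most $CB$. By (3), $\|\sum_{k\le K}\|v^k\|^2\|_q\le(q/\alpha)\|U^{K+1}\|_q$. With (24) and $\|x\|^2\le2\phi(x)/\mu$, these bounds give $\|\Sigma\|_q\le C\Theta$.

The definition of $w$ gives

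$$\Lambda\le C\max_{k\le K}\|w^k\|^2+C\Sigma+C\sum_{k\le K}\sum_j(T_j^k)^2\|r_j^k\|^2 .$$

Lemma 3 with $\psi(t)=t^2-\mathbb ET^2$ bounds the $L^q$ norm of the double sum by $C\|\Sigma\|_q$. Therefore

$$\|\Sigma\|_q+\|\Lambda\|_q\le C\Theta. \tag{26}$$

*3) The remainder.* The last terms of (23) contribute at most $CB$ in $L^q$. Each of the other three terms is covered by Lemma 3. Indeed, $\alpha-a_j^{t+1}$ is a centered function of $T_j^t$, with an $\mathcal F_t$-measurable coefficient. Likewise, $\xi$ and $\chi$ are centered functions of $T_j^{t+1}$, with $\mathcal F_{t+1}$-measurable coefficients.

A regular user has $\|h\|\le C(\|v\|+\epsilon)$. Hence each coefficient $b$ satisfies

$$|b|\le C\big(\|v_j^t\|+\|v_j^{t+1}\|\big)\big(\|\lambda_j^t\|+\|x_j^{t+1}\|+\|v_j^t\|+\|v_j^{t+1}\|\big)+C\epsilon_{t+1}^2 .$$

Apply (5) to the first factor, and sum over $j$ and then over $t$. This gives

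$$\Big(\sum b^2\Big)^{1/2}\le Cm^{-1/2}\Sigma^{1/2}(\Lambda+\Sigma)^{1/2}+CB .$$

Lemma 3, (25) and (26) now imply $\Theta\le CB+Cm^{-1/2}\Theta$. For $m\ge m_0$, the last term is at most $\Theta/2$, and so $\Theta\le CB$. By (26), the last assertion of Theorem 1 follows.

### C. Part III

Convexity and the updates give $\bar K\phi(\bar x^K)\le\Sigma$ and

$$\bar K(\bar x^K-H^\top\bar y^K)=\lambda^K-\lambda^0+(1-\alpha)r^K,$$

$$\bar K\sigma_2A\bar y^K=\beta^K-(1-\alpha)\beta^{K-1}-\alpha\beta^0. \tag{27}$$

Since $\bar K\ge\alpha K$ and $\|\beta^k\|^2/\sigma_2\le2\Psi^k$, the bounds (24) and (26) yield $\|d_K\|_q\le CB/K^2$. Finally, the saddle point conditions give

$$e_K=\big|\phi(\bar x^K)-\langle\lambda^*,\bar x^K-H^\top\bar y^K\rangle-\langle\beta^*,A\bar y^K\rangle\big|\le\phi(\bar x^K)+\sqrt{Bd_K}. \tag{28}$$

Hence $\|e_K\|_q\le CB/K$. ∎

## VII. Proofs of Theorems 2 and 3

Part I identifies schedules that amplify one user's multiplier and bounds the response of the network. Parts II and III prove the two theorems.

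### A. Part I

Let $\pi_t$ be either $\mathbb P(T=t)$ for all $t$, or $\mathbb P(T=t)^2$ for all $t$. A *word* is a list $\omega=(t_1,\dots,t_b)$ of positive integers. Its length, weight and gain are

$$s=\sum_it_i,\qquad\pi(\omega)=\prod_i\pi_{t_i},\qquad\kappa(\omega)=\frac23\prod_i|1-\alpha ct_i| .$$

The word is *good* if $\kappa(\omega)\ge2$. A user *follows* $\omega$ from round $k+1$ if it is selected in that round and its next gaps are $t_1,\dots,t_b$.

**Lemma 4.** *Suppose that $p\ge2$ and $\sum_t\pi_t|1-\alpha ct|^p>1$. There are an integer $L$ and constants $\theta,C>0$, depending only on $\alpha$, $c$, $p$ and the choice of $\pi$, with the following properties.*

*(i) For every $s\ge L$, the sum of $\pi(\omega)\kappa(\omega)^p$ over the good words of length $s$ is at least $2$.*

*(ii) Let a user follow a good word $\omega$ of length $s<2L$ from round $k+1$. Let*

$$x^{t+1}=\begin{cases}-c\lambda^t+o_1^{t+1}&\text{if selected},\\x^t&\text{otherwise},\end{cases}\qquad\lambda^{t+1}=\lambda^t+\alpha x^{t+1}+o_2^{t+1}.$$

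*During rounds $k+1,\dots,k+s$, both vectors have norm at most $C\|\lambda^k\|$ as long as the perturbations $o_1,o_2$ have norm at most $\theta\|\lambda^k\|$. If the perturbations stay this small through round $k+s$, then $\|\lambda^{k+s}\|\ge\kappa(\omega)\|\lambda^k\|$.*

*Proof.* Choose $\varrho\in(0,1)$ so that the numbers $\pi_t|1-\alpha ct|^p\varrho^t$ sum to one. They form a law with finite mean, which is aperiodic because at most one of them vanishes. By the renewal theorem, the sum of $\pi(\omega)\kappa(\omega)^p$ over all words of length $s$ is asymptotic to a positive multiple of $\varrho^{-s}$. The words of length $s$ have total weight at most one, so those that are not good contribute at most $2^p$. This proves (i).

Without perturbations, $\|\lambda^{k+s}\|=\frac32\kappa(\omega)\|\lambda^k\|$. The recursion is linear, and there are finitely many words of length less than $2L$. This proves (ii). ∎

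The next lemma is proved in Appendix C.

**Lemma 5.** *Let deterministic sequences start at zero and satisfy (7), (8) and*

$$x^{k+1}=(1-\alpha)x^k+\alpha c_k(v^k-\lambda^k)+u^{k+1},\qquad0\le c_k\le1. \tag{29}$$

*Then $\|v^k\|+\|\lambda^k\|\le C_\alpha\sum_{t=1}^k\|u^t\|$.*

### B. Part II: Proof of Theorem 2

We use the unshifted variables and put $p=2q$. Call the distinguished user $1$. Let $G$ bound the sum of any of the Lipschitz constants and any tolerance. By (6), every selected user satisfies

$$\|x_j^{k+1}-c(v_j^k-\lambda_j^k)\|\le G. \tag{30}$$

We first prove (a), using Lemma 4 with $\pi_t=\mathbb P(T=t)$.

*1) The events.* Let $k_0$ be an integer to be fixed independently of $K$. For large $K$, divide rounds $k_0+1,\dots,K-1$ into $b_K=\lfloor(K-1-k_0)/L\rfloor$ blocks with lengths in $[L,2L)$. For each block $b$, choose a good word $\omega_b$ of that length. Let $\Omega$ be the event that

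- only user $1$ is selected in round $1$;
- nobody is selected in rounds $2,\dots,k_0$;
- user $1$ follows $\omega_1,\dots,\omega_{b_K}$ from round $k_0+1$.

On $\Omega$, user $1$ is selected in round $K$. Different choices of words give disjoint events, and $\mathbb P(\Omega)=p_0\prod_b\pi(\omega_b)$, where $p_0>0$ does not depend on $K$. The vector $x_1^1$ is the same on all these events. It is nonzero because $\operatorname{dist}(0,\partial f_1(0))>\epsilon_1$.

Until the end of step 4, replace all iterates by their conditional expectations given $\Omega$. These satisfy (7) and (8) by linearity.

*2) The initial phase.* For $k<k_0$, equation (29) holds with $c_k=0$, and only user $1$ has a nonzero input. These inputs satisfy

$$\sum_{t\le k_0}\|u^t\|\le k_0\|x_1^1\| .$$

At time $k_0$, the other $m'-1$ users of the cell all have the multiplier $\lambda_1^{k_0}-\alpha k_0x_1^1$. By Lemma 5, its norm is at most $Ck_0\|x_1^1\|/\sqrt{m'-1}$. For $m'$ large, we therefore have

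$$\Lambda_1:=\|\lambda_1^{k_0}\|\ge\tfrac\alpha2k_0\|x_1^1\| .$$

Fix $k_0$ so that $G\sqrt N+\|x_1^1\|\le\theta\Lambda_1/2$.

*3) Amplification.* For $k\ge k_0$ and $j\ne1$, the selections $a_j^{k+1}$ remain Bernoulli$(\alpha)$ and independent of the past under the conditional law. By (30), equation (29) holds with $c_k=c$ and

$$\|u^{k+1}\|\le\|x_1^k\|+\|\lambda_1^k\|+\|v_1^k\|+G\sqrt N. \tag{31}$$

Let $\Lambda_b$ be the norm of $\lambda_1$ just before block $b$. We claim that $\|v_1^k\|\le\theta\Lambda_b/2$ just before and throughout block $b$. Where the claim holds, Lemma 4(ii) applies to user $1$ by (30), and each completed block gives

$$\Lambda_{b+1}\ge\kappa(\omega_b)\Lambda_b\ge2\Lambda_b .$$

Suppose the claim holds through round $k$, and let round $k+1$ lie in block $b$. By Lemma 4(ii) and (31), each input up to round $k+1$ that belongs to a block $b'$ has norm at most $C\Lambda_{b'}$. The inputs of the initial phase total at most $2\Lambda_1/\alpha$. Since the $\Lambda_{b'}$ at least double, $\sum_{t\le k+1}\|u^t\|\le C\Lambda_b$. Lemma 5 and (5) give

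$$\|v_1^{k+1}\|\le C\Lambda_b/\sqrt{m'}. \tag{32}$$

The same bound holds at time $k_0$ with $b=1$. The constant does not depend on $k_0$, $N$ or $G$. Thus the claim follows by induction when $m'\ge m_1$.

*4) The output.* Let $\Lambda_{\rm end}=\|\lambda_1^{K-1}\|\ge\Lambda_1\prod_b\kappa(\omega_b)$. By (8),

$$\bar K\bar x_1^K=\lambda_1^{K-1}+x_1^K+\alpha\sum_{k=1}^{K-1}v_1^k. \tag{33}$$

By (32), $\sum_{k<K}\|v_1^k\|$ is at most $C\Lambda_{\rm end}/\sqrt{m'}$ plus a term independent of $K$. After enlarging $m_1$, equations (30) and (33) give, for all large $K$,

$$\|x_1^K\|\ge\tfrac c2\Lambda_{\rm end},\qquad\bar K\|\bar x_1^K\|\ge\tfrac{1-c}2\Lambda_{\rm end}.$$

*5) Summing over the words.* Return to the random iterates. Conditional Jensen's inequality and Lemma 4(i) give

$$\min\big\{\mathbb E\|x^K\|^p,\ \mathbb E\|\bar x^K\|^p\big\}\ge c'K^{-p}\,2^{b_K},$$

where $c'>0$ does not depend on $K$. Strong convexity gives $e_K\ge\frac\mu4\|\bar x^K-x^*\|^2-\|\lambda^*\|^2/\mu$. This proves (a).

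For (b), take a second user in the same cell, and require it to follow the same words from round $k_0+1$. The weights become $\pi_t=\mathbb P(T=t)^2$. The broadcast cancels from $x_1-x_2$ and $\lambda_1-\lambda_2$. These differences therefore satisfy the recursion of Lemma 4(ii) pathwise, with $\|o_1\|\le2G$ and $o_2=0$.

At time $k_0$, the multiplier difference is $\alpha k_0x_1^1$. Choose $k_0$ so that its norm is at least $2G/\theta$. Then every block multiplies this norm by at least $\kappa(\omega_b)$. Steps 4 and 5 apply to the differences, with the terms in $v$ absent. ∎

### C. Part III: Proof of Theorem 3

In the shifted variables, $\phi_j(x)=\frac\mu2x^2$ for all users. Of these, $2\lfloor m/\log m\rfloor$ start with $|\lambda_j^0|=\mu$, and the others start with $\lambda_j^0=0$. Also $B_K=O(m/\log m)$. Theorem 1 with $q=1$ gives $\mathbb E\sum_{k\ge0}|y^k|^2=O(1/\log m)$. Hence, for each fixed $\delta>0$, the event $\mathcal E_\delta=\{\sup_k|y^k|\le\delta\}$ has probability tending to one.

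For the lower bound, fix $p'>p>2q^*$ and use Lemma 4 with $\pi_t=\mathbb P(T=t)$. Consider strings of good words of length $L$, stopped when the product of their gains first exceeds $m^{1/p'}$. Each stopped string lasts $O(\log m)$ rounds and has total gain at most $Cm^{1/p'}$.

By Lemma 4(i), replacing a string by all its one-word extensions increases the sum of weight times the $p$th power of gain. This sum is therefore at least one over the stopped strings, and their total weight is at least $C^{-1}m^{-p/p'}$. The users' schedules are independent and $p<p'$. So, with probability tending to one, some user with $|\lambda_j^0|=\mu$ follows a stopped string from round $1$. On $\mathcal E_{\theta\mu}$, Lemma 4(ii) shows that its next model has magnitude at least $c\mu(m^{1/p'}-\theta)$.

For the upper bound, fix $2\le p'<p<2q^*$. Let $T_0$ be the first selection time of a user, and let $T_1,T_2,\dots$ be its later gaps. On $\mathcal E_1$, the magnitude of its multiplier just before its $b$th selection is at most $Z_b$, where

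$$Z_1=\mu+T_0,\qquad Z_{b+1}=|1-\alpha cT_b|Z_b+2T_b .$$

Since $T_b$ is independent of $Z_b$ and $\|1-\alpha cT\|_p<1$, we have $\sup_b\|Z_b\|_p<\infty$. The corresponding model has magnitude at most $Z_b+1$. By a union bound, the probability that $\mathcal E_1$ holds and the maximum in the theorem exceeds $m^{1/p'}$ is $O(m^{1-p/p'}\log^2m)$, which tends to zero. Letting $p'\to2q^*$ in both bounds completes the proof. ∎

## VIII. Proof of Theorem 4

In this section, $C$ does not depend on $q$. Let $B=B_K>0$, and run round $K+1$ with exact local solutions. Put $w^k=\lambda^k+v^k$. By (10), $w_j$ is unchanged for a silent user and increases by $h$ for a selected user.

Let $\eta=\mu/(2\mu+4)$, so that $\frac\mu4\|x\|^2+\frac12\|x-v\|^2\ge\eta\|v\|^2$ and $\bar q=\alpha^2\eta m$. For a selected user, (11) and (12) give

$$\tfrac12\|w_j^{k+1}\|^2-\tfrac12\|w_j^k\|^2\le-\phi_j(x_j^{k+1})-b_j+\epsilon_{k+1}^2/\mu,\qquad b_j=\langle\lambda_j^k+\eta v_j^k,v_j^k\rangle .$$

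Define

$$X_k=B+\tfrac12\|w^k\|^2+\alpha\Psi^{k-1}+\sum_{t<k}\Big(\sum_ja_j^{t+1}\phi_j(x_j^{t+1})+\tfrac{\alpha\eta}2\|v^t\|^2\Big).$$

Summing over the users and using (13), we obtain

$$X_{k+1}\le X_k+Z_k+N\epsilon_{k+1}^2/\mu,\qquad Z_k=\sum_j(\alpha-a_j^{k+1})b_j-\tfrac{\alpha\eta}2\|v^k\|^2. \tag{34}$$

By (5) and (14), $\sum_jb_j^2\le4X_k\|v^k\|^2/(\alpha m)$. For $1\le q\le\bar q$, inequality (4) therefore gives

$$\mathbb E\big[e^{qZ_k/X_k}\mid\mathcal F_k\big]\le\exp\Big(\frac{q\|v^k\|^2}{2X_k}\Big(\frac q{\alpha m}-\alpha\eta\Big)\Big)\le1 .$$

Since $X_k+Z_k\le X_ke^{Z_k/X_k}$, Minkowski's inequality yields $\|X_{k+1}\|_q\le\|X_k\|_q+N\epsilon_{k+1}^2/\mu$. For $q=1$, this follows directly from (34), whatever the value of $\bar q$. Hence $\|X_k\|_q\le3B$ for $k\le K+1$.

Each model is replaced at most once, so $\sum_{k\le K}\sum_ja_j^{k+1}\phi_j(x_j^k)\le X_{K+1}$. By (3) and the definition of $X_{K+1}$,

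$$\Big\|\sum_{k\le K}\big(\phi(x^k)+\|x^k\|^2+\|r^k\|^2\big)\Big\|_q\le CqB .$$

Next, $\Delta x_j^{k+1}=\Delta w_j^{k+1}-a_j^{k+1}r_j^k$. Summing over $k$ gives

$$\alpha\sum_{k<K}r_j^k=(w_j^K-x_j^K)-(w_j^0-x_j^0)+\sum_{k<K}(\alpha-a_j^{k+1})r_j^k .$$

Stacked over the users, the last sum is a vector martingale. By (2), its $L^{2q}$ norm is at most $Cq^{3/2}\sqrt B$. Since $r^0=0$, we have $\bar K(\bar x^K-H^\top\bar y^K)=\alpha\sum_{k<K}r^k+r^K$. Together with (27), this gives $\|d_K\|_q\le Cq^3B/K^2$. Convexity and (28) then give the bound on $e_K$. ∎

## IX. Conclusions

We determined how far the expected error bound of CFL-ADMM extends to higher moments. For large cells, the answer is set by the windup of a single silent user: the $O(1/K)$ rate holds below $q^*$, and the moments can grow exponentially above it. The server graph and the proximal matrix play no role in this threshold. Representing a silent user by the last broadcast gives a moment range proportional to the cell size, at the same communication cost per round.

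## Appendix A: Proof of Lemma 2

For $x\ge0$ and $s>0$, let

$$F(x,s)=x^\rho s^{q-\rho}+\frac{\rho-q}qs^q,\qquad\hat F(x,s)=F(x,\max\{x,s\}).$$

We have $\partial_sF=(\rho-q)s^{q-1}(1-(x/s)^\rho)\le0$ for $s\le x$, so $\hat F\le F$. Also $\partial_x\hat F\le\rho\max\{x,s\}^{q-1}$. With $X_k^*=\max_{t\le k}X_t$, it follows that

$$F(X_{t+1},X_{t+1}^*)=\hat F(X_{t+1},X_t^*)\le F(\Gamma_{t+1}X_t,X_t^*)+\rho(X_{t+1}^*)^{q-1}(Y_{t+1}-Y_t).$$

Given $\mathcal G_t$, the first term on the right has expectation at most $F(X_t,X_t^*)$. Summing over $t<k$ and using $F(X_0,X_0)\le\rho Y_0^q$, we get

$$\frac{\rho-q}q\,\mathbb E(X_k^*)^q\le\rho\,\mathbb E\big[(X_k^*)^{q-1}Y_k\big].$$

Hölder's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 3

Let $\pi_s=\mathbb P(T=s)$. Since $\psi$ is centered,

$$\psi(T_j^t)=\sum_{s\ge1}\psi(s)\big(\mathbf 1\{T_j^t=s\}-\pi_s\big).$$

Fix $s$, and restrict $t$ to one residue class modulo $s$. The event $\{T_j^t=s\}$ depends only on $a_j^{t+1},\dots,a_j^{t+s}$. In the lexicographic order of $(t,j)$, the variables $b_j^t(\mathbf 1\{T_j^t=s\}-\pi_s)$ are therefore martingale differences. For $p\ge1$, their conditional $p$th absolute moments are at most $2\pi_s|b_j^t|^p$.

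Apply (1), using $\sum|b|^q\le(\sum b^2)^{q/2}$ when $q>2$. The maximal partial sum then has $L^q$ norm at most

$$C_q\,\pi_s^{1/\max\{q,2\}}\Big\|\Big(\sum b^2\Big)^{1/2}\Big\|_q .$$

Now sum over the $s$ residue classes and over $s$. The series $\sum_ss|\psi(s)|\pi_s^{1/\max\{q,2\}}$ converges, because $\pi_s$ decays geometrically. ∎

## Appendix C: Proof of Lemma 5

Put $w^k=\lambda^k+v^k+(1-\alpha)r^k$ and

$$V^k=\tfrac12\|w^k\|^2+\tfrac{1-\alpha}2\|r^k\|^2+\alpha\Psi^{k-1}+\tfrac{1-\alpha}\alpha\tilde\Psi^k .$$

Let $\hat x=c_k(v^k-\lambda^k)$, $h=\hat x-v^k$ and $u=u^{k+1}$. By (8) and (29),

$$w^{k+1}=w^k+\alpha h+u,\qquad r^{k+1}+\Delta v^{k+1}=(1-\alpha)r^k+\alpha h+u .$$

By (13), $\alpha\langle r^{k+1},\Delta v^{k+1}\rangle\ge\tilde\Psi^{k+1}-\tilde\Psi^k$. Hence $V^{k+1}\le W(u)$, where

$$W(u)=\tfrac12\|w^k+\alpha h+u\|^2+\tfrac{1-\alpha}2\|(1-\alpha)r^k+\alpha h+u\|^2+\alpha\Psi^k+\tfrac{1-\alpha}\alpha\tilde\Psi^k .$$

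Expanding the squares gives

$$W(0)-V^k=\alpha\langle\lambda^k+v^k,h\rangle+\alpha(\Psi^k-\Psi^{k-1})+\tfrac{\alpha(2-\alpha)}2\big(\|h\|^2-(1-\alpha)\|r^k-h\|^2\big).$$

The vector $g=-\lambda^k-h=(1-c_k)(v^k-\lambda^k)$ satisfies $\langle g,\hat x\rangle\ge0$. By the identity (12) and by (13), the first two terms on the right total at most $-\alpha\|h\|^2$. Thus $W(0)\le V^k$.

The triangle inequality now gives $\sqrt{V^{k+1}}\le\sqrt{V^k}+\|u^{k+1}\|$, and $V^0=0$. Finally, $\|\lambda^k+v^k\|^2\le C_\alpha V^k$, so (14) gives $\|\lambda^k\|^2+\|v^k\|^2\le C_\alpha V^k$. ∎
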